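# DENSITY ESTIMATION FOR MARKED POINT PROCESSES WITHOUT A MIXING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_z: z\in R^d\}$ be a strictly stationary real random field with continuous paths, observed at the points of an independent homogeneous Poisson process in growing (Følner) domains. Takahata studied kernel estimators of its marginal and joint densities, assuming that the maximal correlation between sets of two or four sites decays at an integrable rate. We determine what is lost when the rate is dropped. Let $\theta\in[0,1]$ be the mean singular fraction of the occupation measure of $X_z$, or of $(X_z,X_{z+v})$ for the joint density. For every ergodic field, the $L^1$ error of the kernel estimator, averaged over a bounded set of lags, is asymptotically at most $2\theta$. No estimator that is consistent for fields of finite range can improve this bound, even if it sees the whole path in the domain. The lower bound holds already for fields which coincide locally with any prescribed field of finite range and are mixing for sets of every fixed cardinality. Consequently, over the ergodic fields locally absolutely continuous with respect to a $C^1$ Gaussian field of finite range, the $k$-point density can be estimated consistently if and only if $k\le d$.

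*2020 Mathematics Subject Classification:* Primary 62G07; Secondary 62M40, 60G60, 60J55.

*Key words and phrases:* marked point process, kernel density estimator, joint density, mixing, occupation measure, lower bound.

## 1. Introduction

A standard way to obtain a marked point process with dependent marks is to read a stationary random field $X$ at the points of an independent Poisson process. The marginal density $f(x)$ of $X_z$ and the joint density $f(x_1,x_2:v)$ of $(X_z,X_{z+v})$ can then be estimated by kernel smoothing. Masry [10] treated joint densities for $d=1$, and Takahata [14] treated both densities for all $d$. The mixing coefficients of [14] are notably weak, since they compare only sets of two or of four sites. The mean square and central limit theorems proved there require these coefficients to be integrable over $R^d$.

We ask how much survives if the coefficients merely tend to zero, or if the field is merely ergodic. The answer is governed by one local quantity, the mean singular fraction $\theta$ of an occupation measure. Under ergodicity the asymptotic $L^1$ error of the kernel estimator is at most $2\theta$ (Theorem 3.1). Our main result is a matching lower bound for every estimator that is consistent for fields of finite range (Theorem 3.3 and Corollary 3.4). The example behind it satisfies the mixing conditions of [14], without their rates, for every cardinality. It can be made to agree with any given field of finite range on all sets of a given diameter.

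For fields locally absolutely continuous with respect to a smooth Gaussian field of finite range, the outcome depends on the dimension. If $d\ge2$, the joint density estimator of [14] is $L^1$-consistent under ergodicity alone. If $d=1$, no estimator of the joint density is consistent for all such fields, even among those satisfying the mixing conditions. Thus a higher dimension, which slows the rate in [14], removes the need for mixing.

For sequences, Györfi and Lugosi [8] showed that the kernel estimator can fail under ergodicity. Adams and Nobel [1] showed that every estimator can fail; see also Nobel, Morvai and Kulkarni [12]. We borrow from these works the plan of imitating other processes on longer and longer windows. Here the imitation has to preserve the local law of a continuous field and make maximal correlations tend to zero, and we achieve this with random codebooks. On the positive side, Castellana and Leadbetter [6] found that local path behaviour matters in continuous time, and Bosq and Davydov [3] based density estimation on the local time. For the marginal density and $\theta=0$, Theorem 3.1 is a sampled version of their approach. The conditions for $\theta=0$ in Section 5 are of a classical kind (Geman and Horowitz [7], Pitt [13]). To our knowledge, the necessity of occupation densities for arbitrary estimators and the exact constant $2\theta$ are new.

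## 2. Preliminaries

A *field* is a strictly stationary random element of $\Omega=C(R^d)$, identified with its law. Let $\tau_z$ be the shift on $\Omega$, and let $\mathcal F(B)$ be the σ-field generated by the coordinates in $B\subset R^d$. A field has *finite range* $R$ if $\mathcal F(B_1)$ and $\mathcal F(B_2)$ are independent whenever $\operatorname{dist}(B_1,B_2)>R$. Writing $\rho(\cdot,\cdot)$ for the maximal correlation of two σ-fields, put

$$\rho_{[p]}(r)=\sup\{\rho(\mathcal F(B_1),\mathcal F(B_2)):\ \#B_1,\#B_2\le p,\ \operatorname{dist}(B_1,B_2)\ge r\}.$$

The coefficients $\rho_1$ and $\rho_2$ of [14] are bounded by $\rho_{[2]}$ and $\rho_{[4]}$. Our examples will satisfy

$$\rho_{[p]}(r)\longrightarrow0\quad\text{as }r\to\infty,\qquad\text{for every }p. \tag{2.1}$$

This implies ergodicity, because functions of finitely many coordinates are dense in $L^2$.

Fix $k\ge1$. A *lag* is $v=(v_2,\dots,v_k)\in R^{(k-1)d}$. We set $v_1=0$ and

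$$X[z,v]=(X_{z+v_1},\dots,X_{z+v_k}).$$

Fix a nonempty bounded open set $A$ of lags and a number $a$ such that $|v_j|\le a$ on $A$. For $k=1$ the lag space is one point of measure one, and $a=0$. Put $T=R^k\times A$, which has dimension $D=k+(k-1)d$.

We consider only fields for which $X[0,v]$ has a density $f_X(x:v)$ for almost every $v\in A$. We regard $f=f_X$ as a function of $t=(x,v)\in T$, extended by zero in convolutions. The norm is

$$\|g\|=\frac1{|A|}\int_T|g(t)|\,dt,\qquad\text{so that }\|f\|=1.$$

For a bounded Borel set $B\subset R^d$, define the *occupation measure* on $T$ by

$$\mu_B(O)=\int_B\int_A 1\{(X[z,v],v)\in O\}\,dv\,dz .$$

Its mass is $|B||A|$ and its mean is $|B|f(t)\,dt$. Let $Q=[0,1]^d$, let $\mu_Q^{s}$ be the part of $\mu_Q$ singular to the Lebesgue measure, and put

$$\theta(X)=|A|^{-1}E\,\mu_Q^{s}(T). \tag{2.2}$$

Thus $\theta(X)=0$ means that an occupation density exists almost surely.

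Let $N$ be a Poisson process of constant intensity $\lambda>0$, independent of $X$. Let $H$ and $W$ be probability densities on $R^k$ and $R^d$. Put

$$H_h(x)=h^{-k}H(-x/h),\qquad w_h(v)=\prod_{j=2}^k h^{-d}W(v_j/h),\qquad \kappa_h(x,v)=H_h(x)w_h(v).$$

The kernel estimator on a domain $V$ is

$$f_V(x:v)=\frac1{\lambda^{k-1}N(V)}\sum \kappa_{h_{N(V)}}\big(x-(X_{z_1},\dots,X_{z_k}),\ v-(z_2-z_1,\dots,z_k-z_1)\big). \tag{2.3}$$

The sum runs over ordered $k$-tuples of distinct points of $N$ in $V$, and $f_V=0$ if $N(V)<k$. For $k=1,2$ these are the estimators of [14], apart from diagonal terms which vanish when $|v|>h_{N(V)}$.

Fix domains $V_n$. An *estimator* is any sequence $\hat f=(\hat f_n)$ of measurable functions of $t$, of the whole path $X|_{V_n}$, and of an auxiliary random element of fixed law independent of $X$. An example is $(f_{V_n})$, which we abbreviate to $f_V$. The *asymptotic error* is

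$$e(\hat f,X)=\inf\{c>0:\ P(\|\hat f_n-f_X\|>c)\to0\}. \tag{2.4}$$

We call $\hat f$ *consistent* for $X$ if $e(\hat f,X)=0$.

We need three lemmas. The second is due to Csáki and Fischer; see [5, Section 5].

**Lemma 2.1.** *Let $\Phi_n\ge0$ be random functions on $T$, and let $\bar\Phi_n$ be their conditional expectations given some σ-field. Suppose that $\|E\Phi_n-f\|\to0$ and that $E(\Phi_n-\bar\Phi_n)^2\le\epsilon_nE\Phi_n$ on $T$, where $\epsilon_n\to0$. Then $E\|\Phi_n-\bar\Phi_n\|\to0$.*

**Proof.** We have $E|\Phi_n-\bar\Phi_n|\le\phi_n(E\Phi_n)$, where $\phi_n(u)=\min(2u,\sqrt{\epsilon_nu})$. The function $\phi_n$ is 2-Lipschitz, and $\|\phi_n(f)\|\to0$ by dominated convergence. ∎

**Lemma 2.2.** *If the σ-fields $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.*

We also use Matheron's *dead leaves partition* of radius $\ell$ (see [2]). The leaves are the points $(\zeta,u)$ of a unit Poisson process on $R^d\times(0,\infty)$. Each carries the ball of radius $\ell$ about $\zeta$. A site is assigned to the leaf with the least $u$ among those whose balls contain it.

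Sets more than $2\ell$ apart involve disjoint parts of the Poisson process. A fixed ball of radius $r<\ell$ is assigned to a single leaf with probability at least $((\ell-r)/(\ell+r))^d$, as one sees from the first leaf that meets it.

**Lemma 2.3.** *For $b,\eta>0$ there is a stationary point process $\Gamma$ on $R^d$ with finite range of dependence, whose points are at least $b$ apart in the maximum norm and whose intensity is at least $(1-\eta)b^{-d}$.*

**Proof.** Let $J=[-b/2,b/2]^d$ and let $B_\ell$ be the centred ball of radius $\ell$. For each leaf $(\zeta,u)$, keep those $y\in\zeta+bZ^d$ for which $y+J$ lies in the ball of that leaf and meets no ball with smaller $u$. The kept boxes have disjoint interiors, and the rule has finite range. By the Mecke formula the intensity is

$$\#\{j\in bZ^d: j+J\subset B_\ell\}\int_0^\infty e^{-u|J+B_\ell|}\,du,$$

which tends to $b^{-d}$ as $\ell\to\infty$. ∎

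## 3. Main Results for General Fields

The following conditions are in force from now on.

**A.1** $h_m\to0$ and $mh_m^{D}\to\infty$ as $m\to\infty$.

**A.2** $H$ and $W$ are bounded, and $W$ vanishes outside the unit ball.

**A.3** The $V_n$ are bounded Borel sets, $|V_n|\to\infty$, and $|V_n\cap(V_n+z)|/|V_n|\to1$ for every $z\in R^d$.

The last requirement is the Følner condition, which is B.4 of [14].

**Theorem 3.1.** (No Mixing) *If $X$ is ergodic, then $e(f_V,X)\le2\theta(X)$.*

**Theorem 3.2.** (Known Rate) *Put $\beta_m=m^{-1}\int_{|z|^d\le m}\rho_{[k]}(|z|)\,dz$. If $\beta_m=o(h_m^k)$, then $e(f_V,X)=0$. In particular, $f_V$ is consistent for every field of finite range.*

**Remark.** Given any function $\varrho(r)\downarrow0$, one sufficiently slow bandwidth sequence serves all fields with $\rho_{[k]}\le\varrho$. So any known rate suffices for consistency. The next theorem concerns the absence of a known rate.

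Write $X\ll G$ if the law of $X$ is absolutely continuous with respect to that of $G$ on $\mathcal F(B)$ for every bounded $B$. Such an $X$ inherits every almost sure local path property of $G$, as well as the existence of joint densities. For a field $G$ of finite range define three classes.

- $\mathcal D(G)$ consists of the fields $Y\ll G$ of finite range.
- $\mathcal M(G)$ consists of the fields $X\ll G$ satisfying (2.1). It contains $\mathcal D(G)$.
- $\mathcal M_L(G)$ consists of the members of $\mathcal M(G)$ having the same law as $G$ on every set of diameter at most $L$.

We take $L\ge2a+\sqrt d$. Then every member of $\mathcal M_L(G)$ has the same $f$ and the same $\theta$ as $G$.

**Theorem 3.3.** (Lower Bound) *Let $G$ have finite range. For every such $L$ and every estimator $\hat f$,*

$$\sup_{Y\in\mathcal D(G)}e(\hat f,Y)+\sup_{X\in\mathcal M_L(G)}e(\hat f,X)\ \ge\ 2\theta(G). \tag{3.1}$$

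*This remains true if the distance $\|g-g'\|$ in (2.4) is replaced by*

$$\delta_0(g,g')=2\|\min(|g-g'|,f_G)\|.$$

Theorems 3.1–3.3 together give the exact constant.

**Corollary 3.4.** *Let $G$ have finite range. Then*

$$\sup_{X\in\mathcal M_L(G)}e(f_V,X)=2\theta(G),$$

*and no estimator that is consistent on $\mathcal D(G)$ has a smaller supremum.*

Some requirement such as consistency on $\mathcal D(G)$ is needed here to exclude the constant estimator $f_G$. The next theorem places no restriction on the estimator.

**Theorem 3.5.** (Dichotomy) *Let $G$ have finite range.*

(a) *If $\theta(G)=0$, then $f_V$ is consistent for every ergodic $X\ll G$.*

(b) *If $\theta(G)>0$, then every estimator $\hat f$ is inconsistent for some $X\in\mathcal M(G)$. This $X$ can be chosen so that $\hat f_n(t)$ fails to converge in probability to $f_X(t)$ on a set of $t$ of positive measure. For $\hat f=f_V$ it can be taken in $\mathcal M_L(G)$.*

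(c) *If $\theta(G)=1$, then $\inf_{\hat f}\sup_{X\in\mathcal M(G)}e(\hat f,X)=1$, and the infimum is attained by $\hat f_n\equiv0$.*

## 4. Proofs of Theorems 3.1–3.3 and 3.5

We begin with the upper bounds. Since $N(V_n)/(\lambda|V_n|)\to1$ in probability, it suffices to argue conditionally on $N(V_n)=m_n$, for an arbitrary sequence with $m_n/(\lambda|V_n|)\to1$. Write $V=V_n$, $m=m_n$ and $h=h_m$, and assume $h\le1$. The sampling points are now $m$ independent uniform points of $V$. The letter $C$ denotes constants independent of $n$. Put

$$g_n=|V|^{-1}\kappa_h*\mu_V .$$

Then $Eg_n=\kappa_h*f$, so $\|Eg_n-f\|\to0$.

**Lemma 4.1.** *For every field, $E\|f_V-g_n\|\to0$.*

**Proof.** Let $\mu^*$ be the image under $(z,v)\mapsto(X[z,v],v)$ of the Lebesgue measure on $\{(z,v): z+v_j\in V\text{ for all }j\}$. Then

$$E(f_V\mid X)=c_n|V|^{-1}\kappa_h*\mu^*,\qquad c_n=\frac{m(m-1)\cdots(m-k+1)}{m(\lambda|V|)^{k-1}}\to1 .$$

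Treating the lags inside and outside $A$ separately, we get

$$\frac1{|V|}\int_T|\kappa_h*(\mu^*-\mu_V)|\,dt\le\int_A\frac{|V\setminus\bigcap_j(V-v_j)|}{|V|}\,dv+\int_A w_h*1_{A^c}\,dv .$$

The right side is nonrandom and tends to zero by A.2, A.3 and dominated convergence. Hence $\|E(f_V\mid X)-g_n\|\to0$ uniformly in $X$, and $\|Ef_V-f\|\to0$.

Fix $t\in T$ and condition on $X$. Let $\kappa_{\mathbf i}$ be the summand of (2.3) belonging to an index tuple $\mathbf i$. Summands with disjoint index sets are independent. Each summand lies between $0$ and $Ch^{-D}$, and it vanishes unless its points are within $2(a+1)$ of one another.

Suppose that $\mathbf j$ shares an index with $\mathbf i$ and has $l$ new indices. Given the points of $\mathbf i$, the mean of $\kappa_{\mathbf j}$ is then at most $Ch^{-D}|V|^{-l}$. There are at most $Cm^l$ such tuples $\mathbf j$. Summing over $\mathbf j$ and $\mathbf i$ gives

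$$\operatorname{Var}(f_V(t)\mid X)\le\frac{C}{mh^D}\,E(f_V(t)\mid X).$$

Lemma 2.1 and A.1 complete the proof. ∎

**Proof of Theorem 3.1.** Put $\bar\mu=|V|^{-1}\int_V\mu_{z+Q}\,dz$. The total variation norm of $\bar\mu-|V|^{-1}\mu_V$ is at most

$$|A|\int_Q\frac{|V\triangle(V+u)|}{|V|}\,du\longrightarrow0 .$$

By Lemma 4.1 it is therefore enough to consider $\kappa_h*\bar\mu$.

Write $\mu_Q=\varphi\,dt+\mu_Q^s$, with $\varphi$ jointly measurable. Then $E\varphi\le f$ and $\|f-E\varphi\|=\theta$. Moreover $\bar\mu=\bar\varphi\,dt+\sigma$, where $\bar\varphi=|V|^{-1}\int_V\varphi\circ\tau_z\,dz$ and $\sigma$ is a positive measure of mass $|A|(1-\|\bar\varphi\|)$.

The mean ergodic theorem holds along Følner sequences. It extends to $L^1(T)$-valued variables by approximation with simple ones. Hence $E\|\bar\varphi-E\varphi\|\to0$, and $\sigma(T)/|A|\to\theta$ in probability. Finally,

$$\|\kappa_h*\bar\mu-f\|\le\|\bar\varphi-E\varphi\|+\|\kappa_h*E\varphi-E\varphi\|+\|E\varphi-f\|+\sigma(T)/|A|,$$

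and the right side tends to $2\theta$ in probability. ∎

**Proof of Theorem 3.2.** We have

$$g_n(x,v)=\int_Aw_h(v-v')\,\frac1{|V|}\int_VH_h(x-X[z,v'])\,dz\,dv' .$$

Apply the Cauchy–Schwarz inequality in $v'$ and use $H_h^2\le Ch^{-k}H_h$. This gives

$$\operatorname{Var}g_n\le C\bar\rho\,h^{-k}Eg_n,\qquad \bar\rho=\frac1{|V|^2}\int_V\int_V\rho_{[k]}\big((|z-z'|-2a)_+\big)\,dz\,dz'. \tag{4.1}$$

For $|z-z'|\ge4a$ the integrand is at most $\rho_{[k]}(|z-z'|/2)$. Splitting again at $|z-z'|=2m^{1/d}$ and using monotonicity, we obtain $\bar\rho\le C(m^{-1}+\beta_m)=o(h^k)$. Lemmas 2.1 and 4.1 give the assertion. For a field of finite range, $\beta_m=O(1/m)=o(h_m^k)$ by A.1. ∎

We turn to Theorem 3.3. The plan is to pack $R^d$ with separated cubes and to encode the path in each cube by a sequence of bits. Over a large region, one block of these bits is drawn from a short random list. A singular occupation measure then makes the field imitate, in that region, a field with a very different density. Yet a fixed number of cubes can hardly detect the list.

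Let $P$, $E$, $f$, $\theta$ and the range $R$ refer to $G$, and fix $\varepsilon\in(0,1)$. For a positive integer $s$ put

$$I=[0,s]^d,\qquad \Delta=[-a,s+a]^d,\qquad b=s+2a+2R+L+1 .$$

By Lemma 2.3 we can choose $s$ and $\Gamma$ so that the intensity $\gamma$ of $\Gamma$ satisfies $\gamma s^d\ge1-\varepsilon$. The cubes $y+\Delta$, $y\in\Gamma$, are more than $2R+L$ apart. For bounded $B$ put

$$\Gamma(B)=\{y\in\Gamma:\ \operatorname{dist}(y+\Delta,B)\le R\}.$$

Then $\#\Gamma(B)$ has a nonrandom bound, and $\#\Gamma(B)\le1$ if $\operatorname{diam}B\le L$. In particular $\#\Gamma(B)\le\#B$ for finite $B$.

The random probability measure $\mu=\mu_I/(s^d|A|)$ is $\mathcal F(\Delta)$-measurable. Its mean is $\nu=f\,dt/|A|$. Since singular parts add, its singular part has mean mass $\theta$.

The law of $G$ on $\Delta$ has no atoms, because $G_0$ has a density. An atomless Borel probability on a Polish space is isomorphic to fair coin tossing [9, Theorem 17.41]. So there is an $\mathcal F(\Delta)$-measurable sequence $U\in\{0,1\}^{\mathbb N}$ of independent fair bits which generates $\mathcal F(\Delta)$ up to null sets. Put $U_y=U\circ\tau_y$.

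A *label law* $\pi$ assigns to each finite $S\subset R^d$ a law $\pi_S$ on $(\{0,1\}^{\mathbb N})^S$. We require the family to be measurable in $S$, translation invariant and consistent under restriction. We also require each $\pi_S$ to have a density $\Lambda_S$ with respect to independent fair bits. Let $\rho_\pi(S_1,S_2)$ be the maximal correlation between the labels on $S_1$ and those on $S_2$.

Given $\Gamma$, a bounded set $B$ and a bounded $\mathcal F(B)$-measurable $F$, define

$$E^{\pi,\Gamma}F=E\big[F\,\Lambda_{\Gamma(B)}\big((U_y)_{y\in\Gamma(B)}\big)\big]. \tag{4.2}$$

Enlarging $B$ does not change this value. Indeed, the additional $U_y$ are independent of each other and of $(F,(U_y)_{y\in\Gamma(B)})$, so they can be integrated out. By Kolmogorov's extension theorem for Polish spaces, (4.2) defines a law on $\Omega$. Let $P^\pi$ be its average over $\Gamma$. This law is stationary, since $G$ and $\Gamma$ are stationary and $\pi$ is translation invariant. Clearly $P^\pi\ll G$. Denote its $k$-point density by $f^\pi$.

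**Lemma 4.2.** (a) *If the one-site law of $\pi$ is fair, then $P^\pi=P$ on every set of diameter at most $L$.*

(b) *There is a number $r_0$ with the following property. If $B_1,B_2$ are bounded and at distance $r>r_0$, then $\operatorname{dist}(\Gamma(B_1),\Gamma(B_2))\ge r-r_0$, and under $P^\pi$*

$$\rho(\mathcal F(B_1),\mathcal F(B_2))\le\sup_\Gamma\rho_\pi(\Gamma(B_1),\Gamma(B_2)).$$

(c) *If the one-site law of $\pi$ has density $\psi$, then for every Borel set $O\subset T$*

$$\|f^\pi-f\|\ge2\big(E[\psi(U)\mu(O)]-\nu(O)-\varepsilon\big).$$

**Proof.** (a) In this case $\#\Gamma(B)\le1$, so $\Lambda_{\Gamma(B)}=1$.

(b) Put $S_j=\Gamma(B_j)$. The cubes $y+\Delta$, $y\in S_j$, lie within $R+\operatorname{diam}\Delta$ of $B_j$. So for large $r_0$ the distance bound holds, $S_1$ and $S_2$ are independent, and the sets $B_j\cup(S_j+\Delta)$ are more than $R$ apart.

Let $F_j$ be bounded and $\mathcal F(B_j)$-measurable. Given $\Gamma$, put $\bar F_j=E(F_j\mid U_y,\ y\in S_j)$. Independence under $P$ and Jensen's inequality give

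$$E^{\pi,\Gamma}F_1F_2=\pi(\bar F_1\bar F_2),\qquad E^{\pi,\Gamma}F_j=\pi(\bar F_j),\qquad E^{\pi,\Gamma}F_j^2\ge\pi(\bar F_j^2).$$

Hence the conditional covariance is bounded in modulus by $\rho_\pi(S_1,S_2)$ times the product of the conditional standard deviations. The two conditional means are functions of $S_1$ and of $S_2$ respectively, so they are uncorrelated. Now average over $\Gamma$ and use the Cauchy–Schwarz inequality.

(c) The set $-I$ contains at most one point $y$ of $\Gamma$. If it contains one and $v\in A$, then $B=\{v_1,\dots,v_k\}$ lies in $y+\Delta$, and $\Gamma(B)=\{y\}$. Therefore

$$P^\pi\big((X[0,v],v)\in O\big)\ge\gamma\int_{-I}E\big[1_O(G[0,v],v)\psi(U_y)\big]dy=\gamma\int_IE\big[1_O(G[z,v],v)\psi(U)\big]dz .$$

Averaging over $v\in A$, we get

$$|A|^{-1}\int_Of^\pi\,dt\ge\gamma s^dE[\psi(U)\mu(O)]\ge E[\psi(U)\mu(O)]-\varepsilon .$$

The $L^1$ distance of two probability densities is at least twice the difference of their masses on any set. ∎

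Next we define the *word field* with parameters $(q,M,\ell)$. A *codebook* is a list $\mathbf c=(c_1,\dots,c_M)$ of words in $\{0,1\}^q$. A random codebook has independent uniform entries. Give each leaf of a dead leaves partition of radius $\ell$ an independent random codebook. Each site of a finite set $S$ draws an independent uniform index in $\{1,\dots,M\}$ and reads that entry in the codebook of its leaf. Below, the total variation distance of two laws is the largest difference between their probabilities of an event.

**Lemma 4.3.** (a) *The word at one site is uniform. The law of the words on $S$ is within total variation distance $(\#S)^2/M$ of the uniform law.*

(b) *The words on two disjoint sets of at most $p$ sites each have maximal correlation at most $3p^2/M$. The words on sets more than $2\ell$ apart are independent.*

**Proof.** When the indices are distinct, the words are independent and uniform, whatever the partition. This gives (a). The last statement of (b) follows from the construction of the partition.

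Let $F_1,F_2$ be functions of the words on disjoint sets $S_1,S_2$, with mean zero and variance one. Let $F_2^*$ be computed from the same partition and indices as $F_2$, but with an independent second family of codebooks. Let $K$ be the event that a site of $S_1$ and a site of $S_2$ draw the same index. Outside $K$ the two sets read different entries, so $E[F_1F_2;K^c]=E[F_1F_2^*;K^c]$.

Given the partition, the codebooks and the indices on one of the two sets, $K$ has probability at most $p^2/M$. Hence $E[F^2;K]\le p^2/M$ for $F=F_1,F_2,F_2^*$. By the Cauchy–Schwarz inequality,

$$|EF_1F_2-EF_1F_2^*|\le2p^2/M .$$

Let $\mathcal P$ be the σ-field of the leaves, without their codebooks. Given $\mathcal P$, the variables $F_1$ and $F_2^*$ are independent. So $EF_1F_2^*$ is the covariance of $E(F_1\mid\mathcal P)$ and $E(F_2\mid\mathcal P)$.

Let $K_j$ be the event that an index is repeated within $S_j$. It is independent of $\mathcal P$, and $E(F_j1_{K_j^c}\mid\mathcal P)$ is a constant. Therefore

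$$\operatorname{Var}E(F_j\mid\mathcal P)\le E\big[E(F_j1_{K_j}\mid\mathcal P)^2\big]\le P(K_j)\le p^2/M .$$

Thus $|EF_1F_2^*|\le p^2/M$, which proves (b). ∎

Given $j\ge0$ and a codebook $\mathbf c$, consider the bit sequence in which the bits $j+1,\dots,j+q$ form a uniformly chosen entry of $\mathbf c$, all other bits being independent and fair. Let $\psi_{\mathbf c}$ be the density of its law. The next lemma is where singularity enters.

**Lemma 4.4.** *For every $j\ge0$ and $M\ge1$ there is $q\ge1$ with the following property. With probability at least $1-(\varepsilon^2M)^{-1}$, a random codebook $\mathbf c$ is such that every label law with one-site density $\psi_{\mathbf c}$ satisfies*

$$\|f^\pi-f\|\ge2\theta-8\varepsilon. \tag{4.3}$$

**Proof.** Put $\eta=\varepsilon/(2^jM)$. Let $O_1,O_2,\dots$ list the finite unions of rational open boxes in $T$ having $\nu$-measure at most $\eta$. The singular part of $\mu$ is carried by a $\nu$-null set. That set lies in an open set of $\nu$-measure at most $\eta$, which is an increasing union of sets $O_l$. Hence $E\sup_l\mu(O_l)\ge\theta$, and we can fix $l_0$ with

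$$E\max_{l\le l_0}\mu(O_l)>\theta-\varepsilon .$$

Let $U'$ consist of the first $j+q$ bits of $U$. Since $U$ generates $\mathcal F(\Delta)$, martingale convergence shows that for large $q$

$$E\max_{l\le l_0}E(\mu(O_l)\mid U')>\theta-\varepsilon .$$

For each value $u$ of $U'$, let $O(u)$ be a maximizing set. Then $E\mu(O(U'))>\theta-\varepsilon$. Let $g(c)$ be the conditional mean of $\mu(O(U'))$ given that $U'$ ends with the word $c$. The function $g$ takes values in $[0,1]$, and its average exceeds $\theta-\varepsilon$.

Let $O_{\mathbf c}$ be the union of the sets $O(u)$ over the strings $u$ ending with an entry of $\mathbf c$. There are at most $2^jM$ such strings, so $\nu(O_{\mathbf c})\le\varepsilon$. Moreover $O(U')\subset O_{\mathbf c}$ whenever $\psi_{\mathbf c}(U)>0$. Hence

$$E[\psi_{\mathbf c}(U)\mu(O_{\mathbf c})]\ge\frac1M\sum_{l=1}^Mg(c_l).$$

By Chebyshev's inequality, the right side is at least $\theta-2\varepsilon$ with the stated probability. Lemma 4.2(c) now gives (4.3). ∎

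**Proof of Theorem 3.3.** Let $\delta$ be either of the two distances in the theorem. Both satisfy the triangle inequality. Both also satisfy $\delta(f_Y,f)\ge\|f_Y-f\|$ for every field $Y$, because

$$\delta_0(f_Y,f)\ge2\|(f-f_Y)_+\|=\|f_Y-f\|.$$

We may assume that the first supremum in (3.1) is finite. Let $e_0$ be any larger number.

We cut the bit sequence into consecutive blocks of lengths $q_1,q_2,\dots$. The $i$-th block will be filled by a word field with parameters $(q_i,M_i,\ell_i)$, independently for different $i$. These parameters and integers $n_1<n_2<\cdots$ are chosen inductively. Stage $i$ has four steps.

1. Let $p_i\ge1$ be a nonrandom integer bounding $\#\Gamma(V_{n_l})$ for all $l<i$. Put $M_i=2^ip_i^2$.

2. Take $q_i$ from Lemma 4.4, with $j=q_1+\dots+q_{i-1}$ and $M=M_i$.

3. For each of the finitely many codebooks $\mathbf c$ with these parameters, define a label law $\pi^{i,\mathbf c}$. Its first $i-1$ blocks come from the word fields already chosen. Its $i$-th block is a uniform entry of the fixed list $\mathbf c$, drawn independently at each site. All later bits are fair. Only finitely many bits are affected, so the densities $\Lambda_S$ exist, and the one-site density is $\psi_{\mathbf c}$. By Lemmas 4.2(b) and 4.3(b), the associated field belongs to $\mathcal D(G)$. Call its law $P_{i,\mathbf c}$ and its density $f_{i,\mathbf c}$. Choose $n_i$, larger than the preceding ones, so that
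$$P_{i,\mathbf c}\big(\delta(\hat f_{n_i},f_{i,\mathbf c})>e_0\big)\le2^{-i}\qquad\text{for all }\mathbf c. \tag{4.4}$$

4. Fix a ball which contains $\Gamma(V_{n_i})$ for every $\Gamma$. Choose $\ell_i$ so that this ball is assigned to a single leaf with probability at least $1-2^{-i}$.

Let $\pi$ use the word fields in all blocks. Let $\pi^i$ use them in the first $i$ blocks, with fair bits afterwards. By Lemma 4.3(a),

$$d_{TV}(\pi_S,\pi^i_S)\le(\#S)^2\sum_{l>i}M_l^{-1}. \tag{4.5}$$

Thus $\pi_S$ is a total variation limit of absolutely continuous laws, and $\pi$ is a label law. Its one-site law is fair. For disjoint $S_1,S_2$ with at most $p$ sites each, Lemmas 2.2 and 4.3(b) give

$$\rho_\pi(S_1,S_2)\le\sup\{3p^2/M_i:\ 2\ell_i\ge\operatorname{dist}(S_1,S_2)\}.$$

Since $M_i\ge2^i$, this tends to zero as the distance grows. By Lemma 4.2(a) and (b), the field $X$ with law $P^\pi$ belongs to $\mathcal M_L(G)$. In particular $f_X=f$.

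Now take $S=\Gamma(V_{n_i})$. By step 1, the right side of (4.5) is at most $2^{-i}$. By step 4, $\pi^i_S$ is within $2^{-i}$ of the average of $\pi^{i,\mathbf c}_S$ over a random codebook. Hence, by (4.2), the restriction of $P^\pi$ to $\mathcal F(V_{n_i})$ is within $2^{1-i}$ of the average of the laws $P_{i,\mathbf c}$. Adjoining the auxiliary random element does not change this distance.

Combining this with (4.3), (4.4) and the triangle inequality, we obtain

$$P^\pi\big(\delta(\hat f_{n_i},f)\ge2\theta-8\varepsilon-e_0\big)\ge1-3\cdot2^{-i}-(\varepsilon^2M_i)^{-1}\longrightarrow1 .$$

So $e(\hat f,X)\ge2\theta-8\varepsilon-e_0$. Letting $\varepsilon\downarrow0$, and letting $e_0$ decrease to the first supremum, proves (3.1). ∎

**Proof of Theorem 3.5.** (a) The event $\{\mu_Q^s\ne0\}$ depends only on the path in a bounded set. So $X\ll G$ implies $\theta(X)=0$, and Theorem 3.1 applies.

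(b) By Theorem 3.3 with the distance $\delta_0$, there is $X\in\mathcal M(G)$ for which $\delta_0(\hat f_n,f_X)$ does not tend to zero in probability. Since $\delta_0(g,g')\le2\|g-g'\|$, the estimator is inconsistent for $X$. Convergence in probability at almost every $t$ would give $E\delta_0(\hat f_n,f_X)\to0$ by dominated convergence, so it fails too. For $\hat f=f_V$ the first supremum in (3.1) vanishes by Theorem 3.2, so $X$ can be taken in $\mathcal M_L(G)$.

(c) One of the two suprema in (3.1) is at least $1$. The zero estimator has error $\|f_X\|=1$ for every $X$. ∎

## 5. Main Results for Smooth and Gaussian Fields

We now evaluate $\theta$. Consider the following conditions.

**B.1** $G$ is a centred Gaussian field whose covariance is nonzero and has compact support.

**B.2** $G$ has $C^1$ paths.

**B.3** For some $\alpha\in(0,1)$, the spectral density $S(\xi)$ of $G$ lies between two positive multiples of $(1+|\xi|)^{-d-2\alpha}$.

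Under B.1 the field has finite range. Its spectral density is real analytic, hence positive almost everywhere, so all joint densities at distinct sites exist.

Convolving white noise with a smooth function of compact support gives an example of B.1 and B.2. For B.1 and B.3, take the covariance with spectral density $(1+|\xi|^2)^{-d/2-\alpha}$ and multiply it by a nonzero smooth positive definite function of compact support. This convolves the spectral density with a nonnegative rapidly decreasing function, which preserves B.3.

**Theorem 5.1.** (Smooth Paths) *Let $X$ be a field with $C^1$ paths. If $k>d$, then $\theta(X)=1$. If $k\le d$ and, for almost every $v\in A$, the gradients $\nabla X_{v_1},\dots,\nabla X_{v_k}$ are almost surely linearly independent, then $\theta(X)=0$. For $k\le d$, this gradient condition holds for every field satisfying B.1 and B.2.*

**Theorem 5.2.** (Rough Paths) *Assume B.1 and B.3. Then $\theta(G)=0$ if $k\alpha<d$, $\theta(G)>0$ if $k\alpha=d$, and $\theta(G)=1$ if $k\alpha>d$.*

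Theorem 3.5 now yields the following.

**Corollary 5.3.** *Assume B.1. An estimator of the $k$-point density that is consistent for all ergodic $X\ll G$ exists*

- *under B.2, if and only if $k\le d$;*
- *under B.3, if and only if $k\alpha<d$.*

*When one exists, $f_V$ is such an estimator. When none exists, there is none even for the smaller class $\mathcal M(G)$.*

**Remark.** In these classes the marginal estimator of [14] never needs mixing for consistency. The joint estimator needs none if $d\ge2$, or if $d=1$ and $\alpha<1/2$. On the line it fails for smooth paths and for $\alpha\ge1/2$, which includes Brownian roughness. In those cases there is a process satisfying (2.1), and exactly Gaussian on every interval of length $L$, for which $f_{V_n}(x_1,x_2:v)$ is inconsistent on a set of positive measure.

## 6. Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** The measure $\mu_Q$ is the image of the Lebesgue measure on $Q\times A\subset R^{kd}$ under the $C^1$ map $(z,v)\mapsto(X[z,v],v)$ into $R^D$. If $k>d$, then $D>kd$ and the range is a null set. So $\theta=1$.

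Let $k\le d$. By stationarity and Fubini's theorem, the gradient condition implies that almost surely the map has rank $D$ at almost every $(z,v)$. Near such a point it is a projection in suitable $C^1$ coordinates. Hence preimages of null sets are null, and $\theta=0$.

Finally, assume B.1 and B.2, and let the $v_j$ be distinct. For vectors $u_j\in R^d$,

$$\operatorname{Var}\sum_j\langle u_j,\nabla G_{v_j}\rangle=\int\Big|\sum_j\langle u_j,\xi\rangle e^{i\langle\xi,v_j\rangle}\Big|^2S(\xi)\,d\xi .$$

This is positive unless all $u_j$ vanish. So the matrix of gradients has a density on $R^{kd}$, and for $k\le d$ it has rank $k$ almost surely. ∎

For Theorem 5.2 we use local nondeterminism, as in [7] and [13]. We give the details because the components of $G[z,v]$ are dependent.

**Lemma 6.1.** *Under B.3 there is $c>0$ such that, for $0<r\le1$, the conditional variance of $G_z$ given finitely many values at sites at distance at least $r$ from $z$ is at least $cr^{2\alpha}$.*

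**Proof.** Take $z=0$. For such sites $z_l$ and real numbers $u_l$, put $\Psi(\xi)=1-\sum_lu_le^{i\langle\xi,z_l\rangle}$. Let $\chi$ be smooth, supported in the open unit ball, with $\chi(0)=1$. Fourier inversion gives

$$1=(2\pi)^{-d}\int\Psi(\xi)\,r^d\hat\chi(r\xi)\,d\xi .$$

By the Cauchy–Schwarz inequality,

$$1\le C\int|\Psi|^2S\,d\xi\cdot r^{2d}\int|\hat\chi(r\xi)|^2(1+|\xi|)^{d+2\alpha}d\xi\le Cr^{-2\alpha}\operatorname{Var}\Big(G_0-\sum_lu_lG_{z_l}\Big).\qquad∎$$

**Proof of Theorem 5.2.** Condition B.3 gives $E(G_z-G_0)^2\le C|z|^{2\alpha}$. So the paths are locally Hölder continuous of every order $\alpha'<\alpha$.

Suppose $k\alpha>d$, and take $\alpha'$ with $k\alpha'>d$. For each $v$, the image of $Q$ under $G[\cdot,v]$ is covered by $O(n^d)$ balls of radius $O(n^{-\alpha'})$, so it is null in $R^k$. By Fubini's theorem $\mu_Q$ is singular, and $\theta=1$.

For the other cases, fix $v$ with distinct $v_j$. Put $F(z)=G[z,v]$ and $r_1=\frac14\min(1,\min_{i\ne j}|v_i-v_j|)$. Define

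$$Z_\epsilon(z)=\big|\{z':|z'-z|\le r_1,\ |F(z')-F(z)|\le\epsilon\}\big|,$$

$$u_\epsilon(z)=\min(1,\epsilon|z|^{-\alpha})^k,\qquad J_\epsilon=\int_{|z|\le r_1}u_\epsilon(z)\,dz .$$

Let $K_z$ be the event $|F(z)-F(0)|\le\epsilon$. Diagonalizing the covariance matrix of $F(z)-F(0)$ shows that $P(K_z)\ge cu_\epsilon(z)$.

For $|z|,|z'|\le r_1$, reveal the coordinates of $F(0)$, $F(z)$ and $F(z')$ one at a time. Each site $z+v_j$ is at least $|z|$ away from all earlier sites. Each site $z'+v_j$ is at least $\min(|z'|,|z'-z|)$ away from all earlier sites. Lemma 6.1 therefore gives

$$P(K_z)\le Cu_\epsilon(z),\qquad P(K_z\cap K_{z'})\le Cu_\epsilon(z)\big(u_\epsilon(z')+u_\epsilon(z'-z)\big).$$

Since $u_\epsilon$ is radially decreasing, integration yields

$$cJ_\epsilon\le EZ_\epsilon(0)\le CJ_\epsilon,\qquad EZ_\epsilon(0)^2\le CJ_\epsilon^2. \tag{6.1}$$

As $\epsilon\downarrow0$, the quantity $\epsilon^{-k}J_\epsilon$ increases to $\int_{|z|\le r_1}|z|^{-k\alpha}dz$.

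Let $k\alpha<d$. By Fatou's lemma and stationarity, almost surely $\liminf_{\epsilon\to0}\epsilon^{-k}Z_\epsilon(z)<\infty$ for almost every $z$. Consider the image under $F$ of the Lebesgue measure on a cube of diameter at most $r_1$. This measure has finite lower density at almost every point with respect to itself, and such a measure is absolutely continuous [11, Theorem 2.12]. Covering $Q$ by finitely many such cubes and integrating over $v$ gives $\theta=0$.

Let $k\alpha=d$, and suppose that $\theta=0$. Disintegrate $\mu_Q$ in $v$ and use Fubini's theorem. We find a lag $v$ with distinct $v_j$ for which the image under $F$ of the Lebesgue measure on $Q$ is almost surely absolutely continuous. By stationarity the same holds for $[-1,2]^d$.

Lebesgue's differentiation theorem then shows that, almost surely, $\epsilon^{-k}Z_\epsilon(z)$ stays bounded as $\epsilon\to0$ for almost every $z\in Q$. By stationarity this holds almost surely at $z=0$. But (6.1) and the Paley–Zygmund inequality give

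$$P\big(Z_\epsilon(0)\ge cJ_\epsilon/2\big)\ge c'>0,$$

while $\epsilon^{-k}J_\epsilon\to\infty$. This contradiction proves $\theta>0$. ∎

**Remark. I.** The example of Theorem 3.3 is possible because the mixing conditions of [14] involve sets of bounded cardinality. Suppose instead that $\rho^*=\sup_p\rho_{[p]}(r)<1$ for some $r$. By an inequality of Bradley [4], a sum of variables attached to finite sets at mutual distances at least $r$ then has variance at most $(1+\rho^*)/(1-\rho^*)$ times the sum of the variances. Splitting the integral over $V$ along the cosets of $(r+2a)Z^d$ gives (4.1) with $O(1/m)$ in place of $\bar\rho$. So $f_V$ is consistent in that case, whatever the value of $\theta$.

**II.** Our results concern the $L^1$ error and convergence at almost every point. They give no rate when $\theta=0$, and they make no assertion at a single prescribed point $(x,v)$. The fields of $\mathcal M_L(G)$ share all properties of $G$ on sets of diameter at most $L$. We do not claim for them bounds on joint densities at all distances, such as C.5 and C.6 of [14].
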